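\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newcommand{\vwsp}{\textsc{Valued WSP}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{df}{Definition}

\title{Valued Workflow Satisfiability with Subcubically Many\\ Constraints of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the policy and constraints of a workflow cannot all be respected, one may attach a penalty to each violation and ask for the cheapest allocation of users to steps.
Crampton, Gutin and Karapetyan introduced this problem, \vwsp, and solved it in time $O^*(2^{k\log k})$ for $k$ steps and user-independent constraints.
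We improve this bound for user-independent constraints of \emph{bounded width}.
These include all those with bounded scopes, and the usual at-least-$r$ and at-most-$r$ constraints with bounded $r$ and scopes of any size.
For $m$ such constraints, we give a deterministic polynomial-space algorithm with running time
\[
 O^*\bigl(2^{\frac{k}{2}\log(1+m/k)+O(k)}\bigr).
\]
The weights and set-authorisations are arbitrary, and any number of separation-of-duty and binding-of-duty constraints may be added.
The leading term of the exponent is halved when $m=k^2$ and is reduced whenever $m\le k^{3-\delta}$ for a fixed $\delta>0$; there is no gain for $m\ge k^3$.
For any number of constraints of bounded width, we give a randomised approximation scheme with additive error and single-exponential running time.
Finally, we prove unconditionally that, for bounded scopes and $k\ll m\le k^3$, the constant $\frac12$ in our exponent is optimal among $(\min,+)$ circuits.
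\end{abstract}

\section{Introduction}\label{sec:intro}

An organisation that automates a business process must decide who carries out each of its steps.
The decision is restricted by an authorisation policy, which says who may perform a step, and by constraints, which relate the users chosen for different steps.
Two steps may have to be performed by different people, for instance, or a group of confidential steps may have to stay within a team of three.
Most such rules are \emph{user-independent}: they depend only on which steps share a user.

The rules may conflict, and the process may have to run nevertheless.
Crampton, Gutin and Karapetyan~\cite{CGK} therefore proposed the \emph{valued workflow satisfiability problem} (\vwsp), in which violations have weights and an allocation of least total weight is sought.
Their main theorem is that \vwsp with $k$ steps and user-independent constraints can be solved in time $O^*(2^{k\log k})$.\footnote{Logarithms are binary, and $O^*$ hides a factor polynomial in the numbers of steps, users and constraints.}
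The algorithm examines every partition of the steps and finds the best users for its blocks by computing a matching.

The constraints have no influence on this bound.
One can instead branch on the constraints, as Crampton and Gutin did for the decision problem~\cite{CG13}, but the cost is then exponential in their number $m$, so nothing is gained once $m$ is much larger than $k\log k$.
To the best of our knowledge, no published bound improves the leading term $k\log k$ for, say, $k^{1.1}$ arbitrary weighted constraints of bounded scope.

We show that the exponent need only grow with the \emph{logarithm} of the density $m/k$.
Call a constraint \emph{additive} if its weight is a sum of separate contributions from the sets of steps performed by individual users.
Say that it has \emph{width at most $t$} if its weight agrees with such a sum whenever more than $t$ users appear in its scope.
Our contributions concern instances with any number of additive constraints and $m$ further user-independent constraints of width at most $t$, where $t\ge2$.
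They are:
\begin{itemize}
\item to solve \vwsp exactly, in polynomial space and time $O^*(2^{O(k)}t^{3k}(1+m/k)^{k/2})$ (Theorem~\ref{thm:main});
\item to approximate it, for every $m$, in randomised time $O^*(t^{O(k)}\varepsilon^{-k/2})$, with additive error at most $\varepsilon$ times the total size of the non-additive penalties (Theorem~\ref{thm:approx}), and within a factor $1+\varepsilon$ if the non-additive constraints are at-most constraints with affine penalties (Corollary~\ref{cor:atmost});
\item to prove that, for scopes of size at most any fixed $r\ge4$, the worst-case size of a $(\min,+)$ circuit for \vwsp is $\min\{k,\sqrt{m/k}\}^{(1+o(1))k}$ as $k$ and $m/k$ grow, up to a polynomial factor (Proposition~\ref{prop:circuit} and Theorem~\ref{thm:lower}).
\end{itemize}
In particular, if $t=k^{o(1)}$ and $m\le k^{1+\alpha}$ for a fixed $\alpha\ge0$, our exact algorithm takes time $O^*(2^{(\alpha/2+o(1))k\log k})$.
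This improves on~\cite{CGK} for every $\alpha<2$, by an amount that does not depend on the scopes or the weights.
We do not improve the exact bound for $m\ge k^3$, or for constraints of unrestricted width.
In the first case, Theorem~\ref{thm:lower} shows that no $(\min,+)$ circuit can lower the leading term.
In the second, no algorithm that treats constraints as black boxes can do so (see Section~\ref{sec:width}).

The idea is to guess, for each step, only a random colour of the user who performs it.
A single collision of colours inside a scope turns out to be harmless, because dynamic programming can resolve it.
With $q$ colours and bounded width, a given constraint suffers two collisions with probability $O(q^{-2})$.
So $q\approx\sqrt{m/k}$ colours leave only $k$ double collisions in all, and a search tree of depth $2k$ can deal with these.

Section~\ref{sec:background} recalls the problem and what is known about its complexity.
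The algorithms are in Section~\ref{sec:solving} and the lower bound is in Section~\ref{sec:lower}.
We end with related work and some open questions.

\section{Background and Problem Statement}\label{sec:background}

We follow the terminology of~\cite{CGK}, omitting the order of the steps, which plays no part here.

\subsection{WSP}

\begin{df}
A \emph{schema} consists of a set $S$ of $k$ steps, a set $U$ of $n$ users, an authorisation relation $A\subseteq S\times U$ and a set $C$ of constraints.
A \emph{plan} is a function $\pi:S\to U$; it is \emph{authorised} if $(s,\pi(s))\in A$ for every $s\in S$.
A constraint $c$ has a non-empty \emph{scope} $T_c\subseteq S$ and specifies which restrictions $\pi|_{T_c}$ are acceptable.
\end{df}

The workflow satisfiability problem (WSP) asks for an authorised plan that satisfies every constraint.
A \emph{separation-of-duty} constraint requires two steps to have different users, and a \emph{binding-of-duty} constraint requires them to have the same user.
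The \emph{at-least-$r$} and \emph{at-most-$r$} constraints with scope $T$ require $|\pi(T)|\ge r$ and $|\pi(T)|\le r$, respectively.

The \emph{pattern} $P(\pi)$ of a plan is the partition of $S$ into the non-empty sets $\pi^{-1}(u)$.
For a partition $P$ of $S$ and a set $T\subseteq S$, we write $P|_T$ for the partition of $T$ into its non-empty intersections with the blocks of $P$.
A constraint $c$ is \emph{user-independent} if its satisfaction depends only on $P(\pi)|_{T_c}$.

\subsection{Fixed-Parameter Tractability of WSP}

Wang and Li~\cite{WL} initiated the study of WSP with parameter $k$, and showed that the general problem is W[1]-hard.
Crampton, Gutin and Yeo~\cite{CGY} obtained running time $O^*(2^k)$ for \emph{regular} constraints, which can be checked one block at a time.
Cohen \emph{et al.}~\cite{Cohen14} obtained $O^*(2^{k\log k})$ for all user-independent constraints.

The latter bound was regarded as optimal on the strength of the Exponential Time Hypothesis (ETH)~\cite{Cohen14} and its strong form~\cite{GW}.
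Refutations of ETH were announced by OpenAI and Anthropic in October 2026; see Gaspers~\cite{Gaspers} for a proof and references.
Our results use neither the hypothesis nor its refutation.

\subsection{Valued WSP}

A \emph{weighted user-independent constraint} $c$ has a function $w_c$ from the partitions of $T_c$ to $\N=\{0,1,2,\dots\}$, which vanishes exactly when $c$ is satisfied.
We abbreviate $w_c(P(\pi)|_{T_c})$ to $w_c(\pi)$.
A \emph{set-authorisation function} gives a weight $\omega(B,u)\in\N$ for letting user $u$ perform exactly the steps in $B\subseteq S$, where $\omega(\emptyset,u)=0$.
As in~\cite{CGK}, all weights are assumed to be computable in time polynomial in $k+n+|C|$.
We place no other limit on their size.

\begin{center}
\fbox{\begin{minipage}{.92\textwidth}
\textsc{Valued WSP}\\[2pt]
\emph{Input:} A schema with constraint weights $w_c$ and a set-authorisation function $\omega$.\\
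\emph{Output:} A plan $\pi$ minimising $w(\pi)=\sum_{c\in C}w_c(\pi)+\sum_{u\in U}\omega(\pi^{-1}(u),u)$.
\end{minipage}}
\end{center}

All constraints in the rest of the paper are weighted and user-independent.

\section{Solving Valued WSP with Constraints of Bounded Width}\label{sec:solving}

Section~\ref{sec:width} states the main theorem and identifies the subproblems that dynamic programming can solve.
Section~\ref{sec:branch} reduces \vwsp to such subproblems, and Section~\ref{sec:approx} gives the approximation scheme.

\subsection{Width and Settled Constraints}\label{sec:width}

\begin{df}
A function $g$ on the partitions of a set $T$ is \emph{additive} if $g(R)=\sum_{B\in R}f(B)$ for some $f:2^T\to\mathbb{Z}$ with $f(\emptyset)=0$.
A constraint $c$ is \emph{additive} if $w_c$ is.
It has \emph{width at most $t$} if there is an additive function $g_c$ such that $w_c(R)=g_c(R)$ for every partition $R$ of $T_c$ with more than $t$ blocks.
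\end{df}

For an additive constraint we take $g_c=w_c$.
We assume that the function $f_c$ defining $g_c$ is supplied with the constraint and is computable in polynomial time.
Note that $R\mapsto|R|$ is additive.
So is every constant function, since the constant can be charged to the block containing a fixed step.
This gives the following examples.
\begin{enumerate}
\item Separation-of-duty and binding-of-duty constraints are additive. So are regular constraints with any scope, if a penalty is charged for each offending block.
\item Every constraint with $|T_c|\le t$ has width at most $t$; take $g_c=0$.
\item An at-least-$r$ constraint, with any scope and any penalties, has width at most $r-1$; take $g_c=0$.
\item An at-most-$r$ constraint with any scope has width at most $r$ if its penalty is \emph{affine}, that is, $w_c(R)=\alpha_c+\beta_c(|R|-r)$ for $|R|>r$, where $\alpha_c,\beta_c\in\N$.
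\end{enumerate}
Every constraint in the benchmark instances of~\cite{CGK} has width at most $3$.

\begin{thm}\label{thm:main}
Let $t\ge2$.
\vwsp in which $m$ of the constraints have width at most $t$ and all the others are additive can be solved deterministically, in polynomial space and in time
\[
 O^*\bigl(2^{O(k)}\,t^{3k}\,(1+m/k)^{k/2}\bigr).
\]
The hidden constants do not depend on $t$.
\end{thm}

Some restriction on the constraints is unavoidable if they can only be evaluated.
Take $n=k$, $\omega=0$ and a single constraint with scope $S$ that has weight $0$ on one unknown partition and weight $1$ on the others.
In the worst case, a deterministic algorithm has to try all but one of the $2^{(1-o(1))k\log k}$ partitions.

We write $C'$ for the set of the $m$ constraints in Theorem~\ref{thm:main}.
Our algorithm records partial knowledge of a pattern as follows.

\begin{df}
A \emph{state} consists of a partition $Q$ of $S$ and a set $X_c\subseteq T_c$ for each $c\in C'$.
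A plan is \emph{compatible} with the state if it is constant on every block of $Q$ and injective on every $X_c$.
A block of $Q$ is \emph{loose} for $c$ if it meets $T_c$ but not $X_c$.
A constraint $c\in C'$ is \emph{settled} if $|X_c|>t$ or at most one block of $Q$ is loose for $c$.
Constraints outside $C'$ are always settled.
\end{df}

Call a set $B\subseteq S$ \emph{admissible} if it is a union of blocks of $Q$ and contains at most one step of each $X_c$.
A plan is compatible if and only if all blocks of its pattern are admissible.
The next lemma says that a settled constraint behaves like an additive one.

\begin{lem}\label{lem:settled}
If $c$ is settled, then there is a polynomial-time computable function $h_c$ on the admissible sets such that $h_c(\emptyset)=0$ and $w_c(\pi)=\sum_{B\in P(\pi)}h_c(B)$ for every compatible plan $\pi$.
\end{lem}

\begin{proof}
If $c\notin C'$, take $h_c(B)=f_c(B\cap T_c)$.
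The same choice works if $|X_c|>t$, because a compatible plan then uses more than $t$ users in $T_c$.

Otherwise, at most one block is loose for $c$.
Choose $z\in T_c$, inside the loose block if there is one.
For an admissible set $B$ containing $z$, let $R_c(B)$ be the partition of $T_c$ consisting of $B\cap T_c$ and the blocks of $Q|_{T_c}$ that are disjoint from $B$.
Put $h_c(B)=w_c(R_c(B))$ if $z\in B$, and $h_c(B)=0$ if $z\notin B$.

Let $\pi$ be compatible and let $B$ be the block of $P(\pi)$ containing $z$.
Any other block $B'$ of $P(\pi)$ is a union of blocks of $Q$, none of them loose.
Each of these that meets $T_c$ contains a step of $X_c$, so at most one of them meets $T_c$.
Hence $B'\cap T_c$ is empty or is a block of $Q|_{T_c}$.
It follows that $P(\pi)|_{T_c}=R_c(B)$, as required.
\end{proof}

\begin{lem}\label{lem:dp}
Let $\Omega:2^S\times U\to\mathbb{Z}\cup\{\infty\}$ be computable in polynomial time, with $\Omega(\emptyset,u)=0$ for all $u$.
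A plan minimising $\sum_{u\in U}\Omega(\pi^{-1}(u),u)$ can be found in polynomial space and time $O^*(2^{O(k)})$.
\end{lem}

\begin{proof}
Let $U=\{u_1,\dots,u_n\}$.
For an interval $I$ of indices and $Y\subseteq S$, let $F(I,Y)$ be the least cost of assigning the steps in $Y$ to the users indexed by $I$.
Thus $F(I,\emptyset)=0$, and $F(\emptyset,Y)=\infty$ for $Y\neq\emptyset$.
If $j$ is the last index in $I$, then
\begin{equation}\label{eq:dp}
 F(I,Y)=\min_{B\subseteq Y}\bigl(F(I\setminus\{j\},Y\setminus B)+\Omega(B,u_j)\bigr).
\end{equation}
This gives $F(I,Y)$ in $O(3^{|Y|}n)$ operations, using $O(2^{|Y|}n)$ table entries.
Both quantities are polynomial in $n$ when $|Y|\le\ell:=\max\{1,\log n\}$, and we use~\eqref{eq:dp} in that case.

For $|Y|>\ell$, we recurse without storing a table, using
\[
 F(I,Y)=\min\bigl(F(I_{<j},Y_1)+\Omega(B,u_j)+F(I_{>j},Y_2)\bigr).
\]
The minimum is over $j\in I$ and all ways of writing $Y$ as a disjoint union $Y_1\cup B\cup Y_2$ with $|Y_1|,|Y_2|\le|Y|/2$.
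To see that this is correct, take an optimal assignment and let $j$ be the first index such that the users up to $u_j$ perform more than half of $Y$.

A call at depth $i$ has $|Y|\le k/2^i$ and makes at most $2n\cdot3^{k/2^i}$ further calls.
If $k>\ell$, the depth is at most $\lceil\log(k/\ell)\rceil\le k/\ell$.
As $2n\le4^\ell$, each level has at most $(2n)^{k/\ell}3^{2k}\le36^k$ calls.
Each call can return an optimal assignment together with its value.
\end{proof}

Suppose that every constraint is settled in some state.
Put $\Omega(B,u)=\omega(B,u)+\sum_{c\in C}h_c(B)$ if $B$ is admissible, and $\Omega(B,u)=\infty$ otherwise.
By Lemmas~\ref{lem:settled} and~\ref{lem:dp}, we can find a compatible plan of least weight, or establish that there is no compatible plan, in time $O^*(2^{O(k)})$.

\subsection{Colour and Branch}\label{sec:branch}

A \emph{colouring} is a function $\chi:S\to[q]$, where $[q]=\{1,\dots,q\}$.
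In the \emph{initial state} of $\chi$, the partition $Q$ consists of singletons, and $X_c$ consists of one step of $T_c$ of each colour in $\chi(T_c)$.
Algorithm~\ref{alg:main} runs a bounded search from the initial state of every colouring.

\begin{algorithm}[ht]
\caption{Colour and Branch.}\label{alg:main}
$q\gets\max\{1,\lceil(t+2)^2\sqrt{m/(8k)}\,\rceil\}$\;
\ForAll{colourings $\chi:S\to[q]$}{
  $\mathit{search}(\text{initial state of }\chi,\ k)$\;
}
\Return{the plan of least weight found}\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{The procedure $\mathit{search}(\Sigma,b)$, for a state $\Sigma=(Q,(X_c)_{c\in C'})$ and a budget $b$.}\label{alg:search}
\eIf{every constraint is settled}{
  find a compatible plan of least weight, if there is one, and keep it if it is the best so far\;
}{
  choose an unsettled $c$, and steps $s,s'\in T_c$ in two different blocks that are loose for $c$\;
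  \ForAll{pairs $\{x,y\}\subseteq X_c\cup\{s,s'\}$ that contain $s$ or $s'$}{
    \emph{merge:} call $\mathit{search}(\Sigma',b)$, where $\Sigma'$ is $\Sigma$ with the blocks of $x$ and $y$ united\;
  }
  \If{$b>0$}{
    \emph{expand:} call $\mathit{search}(\Sigma'',b-1)$, where $\Sigma''$ is $\Sigma$ with $s$ and $s'$ added to $X_c$\;
  }
}
\end{algorithm}

We must show that a budget of $k$ expansions suffices for at least one colouring.
Fix an optimal plan $\pi^*$.
Choose $\phi:U\to[q]$ uniformly at random and let $\chi=\phi\circ\pi^*$.
Steps of different colours have different users, so $\pi^*$ is compatible with the initial state of $\chi$.
Define the \emph{deficit} of $c\in C'$ to be
\[
 \delta_c=\max\bigl\{0,\ \min\{|\pi^*(T_c)|,\,t+2\}-|\chi(T_c)|\bigr\}.
\]

\begin{lem}\label{lem:colour}
For every $q\ge1$ and $c\in C'$, we have $\E\lfloor\delta_c/2\rfloor\le(t+2)^4/(8q^2)$.
\end{lem}

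\begin{proof}
Fix $p=\min\{|\pi^*(T_c)|,t+2\}$ users in $\pi^*(T_c)$, and let $Y$ be the number of pairs of them that receive the same colour.
These users receive at least $p-Y$ colours, so $\delta_c\le Y$.
Two different pairs are both monochromatic with probability $q^{-2}$, whether or not they have a user in common.
Since $\lfloor Y/2\rfloor\le\binom Y2$,
\[
 \E\lfloor\delta_c/2\rfloor\le\E\binom Y2=\binom{\binom p2}{2}q^{-2}\le\frac{p^4}{8q^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} compares plans by their true weight, so it is correct provided that it finds a plan of weight at most $w(\pi^*)$.
By Lemma~\ref{lem:colour} and the choice of $q$, there is a colouring $\chi=\phi\circ\pi^*$ with
\begin{equation}\label{eq:budget}
 \sum_{c\in C'}\lfloor\delta_c/2\rfloor\le k.
\end{equation}
Ignoring the budget for the moment, follow a path from the initial state of $\chi$ as follows.
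If $\pi^*$ is injective on $X_c\cup\{s,s'\}$, expand.
Otherwise, $\pi^*(x)=\pi^*(y)$ for two steps $x,y$ in this set.
They are not both in $X_c$, because $\pi^*$ is injective on $X_c$, so we can take the branch that merges their blocks.
In either case $\pi^*$ remains compatible with the state.

Just after the $j$th expansion of a constraint $c$ on this path, $|X_c|=|\chi(T_c)|+2j$.
This number is at most $|\pi^*(T_c)|$, by compatibility.
It is also at most $t+2$, because $c$ was unsettled before the expansion.
Hence $j\le\lfloor\delta_c/2\rfloor$.
By~\eqref{eq:budget} the path has at most $k$ expansions, so it respects the budget.

In every merge, the steps $x$ and $y$ lie in different blocks of $Q$: the blocks of $s$ and $s'$ are distinct and avoid $X_c$.
Thus every path has at most $k-1$ merges.
Our path therefore ends at a state in which every constraint is settled and with which $\pi^*$ is compatible.
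There the algorithm finds a plan of weight at most $w(\pi^*)$.

It remains to bound the resources used.
An unsettled constraint has $|X_c|\le t$, so each node of a search tree has at most $2t+1$ merge branches and one expand branch.
There are fewer than $4^k$ words over $\{\text{merge},\text{expand}\}$ of length at most $2k-1$, and each describes at most $(2t+1)^{k-1}$ nodes.
Each node takes time $O^*(2^{O(k)})$, and there are $q^k$ trees.
The total is
\[
 O^*\bigl(2^{O(k)}(2t+1)^kq^k\bigr)=O^*\bigl(2^{O(k)}t^{3k}(1+m/k)^{k/2}\bigr).
\]
The colourings are generated one at a time and the trees are explored depth first, so polynomial space suffices.
\end{proof}

\subsection{Approximate Solutions}\label{sec:approx}

If we accept a small error, a few constraints may be left unsettled, and the number of colours no longer depends on $m$.
Suppose that each $c\in C'$ is supplied with two further integers, written in binary.
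The first is a bound $a_c\ge1$ such that $|w_c(R)-g_c(R)|\le a_c$ for all $R$.
The second is a \emph{tolerance} $r_c\in\{0,\dots,t\}$ such that $w_c(R)=0$ whenever $|R|\le r_c$.
One may always take $r_c=0$.
When $g_c=0$, one may take $a_c$ to be any positive upper bound on the penalties of $c$.
For $D\subseteq C'$, write $a(D)=\sum_{c\in D}a_c$.

\begin{thm}\label{thm:approx}
Let $t\ge2$ and $0<\varepsilon\le1$.
Suppose that the constraints in $C'$ have width at most $t$, with $a_c$ and $r_c$ as above, and that all other constraints are additive.
Let $\pi^*$ be an optimal plan and let $V=\{c\in C':|\pi^*(T_c)|>r_c\}$.
There is a randomised polynomial-space algorithm with running time $O^*(2^{O(k)}t^{4k}\varepsilon^{-k/2})$ that, with probability at least $1/2$, returns a plan $\pi$ with
\[
 w(\pi)\le w(\pi^*)+\varepsilon\,a(V)\le w(\pi^*)+\varepsilon\,a(C').
\]
\end{thm}

\begin{proof}
In a given state, call $c$ \emph{open} if it is unsettled and more than $r_c$ blocks of $Q$ meet $T_c$.
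Let $D$ be the set of open constraints, and let $\tilde w$ be the objective obtained from $w$ by replacing $w_c$ with $g_c$ for every $c\in D$.
Then $|\tilde w-w|\le a(D)$.
An unsettled constraint that is not open has weight $0$ on every compatible plan.
So Lemmas~\ref{lem:settled} and~\ref{lem:dp} allow us to minimise $\tilde w$ over the compatible plans.

Let $q=\lceil(t+2)^2/\sqrt{\varepsilon}\,\rceil$.
For each colouring $\chi:S\to[q]$ we perform $(t+2)^{2k}$ independent runs.
A run starts from the initial state of $\chi$ and has at most $k$ rounds, each of the following form.
\begin{enumerate}
\item Find a compatible plan minimising $\tilde w$, if there is one. Stop if $D=\emptyset$.
\item Choose $c\in D$ with probability $a_c/a(D)$.
Form a set $Z$ by adding to $X_c$ one step of $T_c$ from each of $\max\{2,\,r_c+1-|X_c|\}$ loose blocks.
\item Choose a pair of steps in $Z$ uniformly at random, and unite their blocks in $Q$.
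\end{enumerate}
There are enough loose blocks in step~2, because $c$ is open and at most $|X_c|$ of the blocks that meet $T_c$ are not loose.
Note that $|Z|=\max\{|X_c|+2,\,r_c+1\}\le t+2$, and that the sets $X_c$ never change.
We return the plan of least true weight found in any run.
The running time and space are as claimed.

Call $c$ \emph{bad} for $\chi=\phi\circ\pi^*$ if $c\in V$ and $\delta_c\ge2$.
By Lemma~\ref{lem:colour}, each $c\in V$ is bad with probability at most $\varepsilon/8$.
Fix such a colouring $\chi$ for which the sum of $a_c$ over the bad constraints is at most $\varepsilon a(V)/8$.

Consider a round in which $\pi^*$ is compatible with the state and $a(D)>\varepsilon a(V)/4$.
With probability at least $1/2$, the chosen constraint $c$ is not bad.
In that case $\pi^*$ is not injective on $Z$.
Indeed, injectivity would give $|\pi^*(T_c)|\ge|Z|>r_c$ and $\delta_c\ge|Z|-|\chi(T_c)|\ge2$, making $c$ bad.
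So, with probability at least $\frac12\binom{t+2}{2}^{-1}\ge(t+2)^{-2}$, the two steps chosen have the same user under $\pi^*$.
Such steps are not both in $X_c$, so they lie in different blocks of $Q$.
Thus $\pi^*$ stays compatible and $Q$ loses a block.

This can happen at most $k-1$ times.
Hence, with probability at least $(t+2)^{-2k}$, a run for $\chi$ reaches a round in which $\pi^*$ is compatible and $a(D)\le\varepsilon a(V)/4$.
The plan $\pi$ found in that round satisfies
\[
 w(\pi)\le\tilde w(\pi)+a(D)\le\tilde w(\pi^*)+a(D)\le w(\pi^*)+2a(D)\le w(\pi^*)+\varepsilon a(V).
\]
At least one run succeeds with probability at least $1-1/e>1/2$.
\end{proof}

\begin{cor}\label{cor:atmost}
Let $t\ge2$ and $0<\varepsilon\le1$.
Suppose that every non-additive constraint is an at-most-$r$ constraint with $r\le t$ and an affine penalty.
Then a plan of weight at most $1+\varepsilon$ times the optimum can be found, with probability at least $1/2$, in time $O^*(t^{O(k)}\varepsilon^{-k/2})$.
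\end{cor}

\begin{proof}
For an at-most-$r$ constraint $c$, take $g_c(R)=\alpha_c+\beta_c(|R|-r)$, $r_c=r$ and $a_c=t(\alpha_c+\beta_c)$.
Each $c\in V$ is violated by $\pi^*$ and contributes at least $\alpha_c+\beta_c$ to $w(\pi^*)$.
Thus $a(V)\le t\,w(\pi^*)$, and we apply Theorem~\ref{thm:approx} with $\varepsilon/t$ in place of $\varepsilon$.
\end{proof}

\section{A Matching Lower Bound for Dynamic Programming}\label{sec:lower}

We now show that the square root in Theorem~\ref{thm:main} cannot be improved by an algorithm that only adds weights and takes minima, following a pattern of operations that does not depend on the weights.
We first define the model, then describe the hard instances, and finally prove the bound.
Throughout this section, $m\ge k$ is a bound on the total number of constraints, and
\[
 \lambda=\min\bigl\{k,\sqrt{m/k}\bigr\}.
\]

\subsection{Tropical Circuits}

A \emph{tropical circuit} is an acyclic circuit with $\min$ and $+$ gates of fan-in two, whose inputs are variables or the constants $0$ and $\infty$.
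Its size is its number of gates.
This is the standard model of pure dynamic programming~\cite{JS,Jukna}.

A \emph{skeleton} consists of the steps, users and scopes of an instance.
A circuit \emph{solves} the skeleton if its variables are the values $w_c(R)$ and $\omega(B,u)$ with $B\ne\emptyset$, and it outputs the optimal weight whenever these variables take values in $\N\cup\{\infty\}$.
(Correctness for finite values implies correctness with $\infty$, by taking limits.)
The circuit may depend on the skeleton in any way.

\begin{prop}\label{prop:circuit}
Fix $r\ge2$.
Every skeleton with $k$ steps and at most $m$ scopes, each of size at most $r$, is solved by a tropical circuit of size $O^*(2^{O(k)}\lambda^k)$.
\end{prop}

\begin{proof}
Apply Algorithm~\ref{alg:main} with $C'=C$ and $t=r$.
The search trees depend only on the skeleton.
The case $|X_c|>t$ never arises, so each value $h_c(B)$ in Lemma~\ref{lem:settled} is a variable or $0$.
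Evaluate each settled state by recurrence~\eqref{eq:dp}, and take the minimum of the results.
This gives a circuit of size $O^*(2^{O(k)}(m/k)^{k/2})$.

Alternatively, for each of the at most $k^k$ partitions $P$ of $S$, use~\eqref{eq:dp} with the blocks of $P$ as the only non-empty admissible sets, and add $\sum_cw_c(P|_{T_c})$.
Taking the minimum gives a circuit of size $O^*(3^kk^k)$.
\end{proof}

\begin{thm}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is a constant $\lambda_0$ with the following property.
Whenever $\lambda\ge\lambda_0$, there is a skeleton with $k$ steps, at most $k$ users and at most $m$ scopes, each of size $4$, such that every tropical circuit solving it has size at least $\lambda^{(1-\varepsilon)k}$.
This holds even if the circuit need only be correct for at-least-$3$ constraints with flat penalties and for one fixed authorisation policy that may not be violated.
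\end{thm}

\subsection{Hard Instances}

Put $\eta=\varepsilon/5$, $\gamma=\lceil4/\eta\rceil$ and $\Delta=\lceil4/\eta^2\rceil+1$.

\begin{lem}\label{lem:graph}
For every sufficiently large $\nu$, there is a $\gamma$-partite graph with $\nu$ vertices, no isolated vertices and at most $\Delta\nu$ edges, in which any two disjoint sets of at least $\eta\nu$ vertices are joined by an edge.
\end{lem}

\begin{proof}
Divide the vertices into $\gamma$ parts of size at most $\eta\nu/2$.
Sample $(\Delta-1)\nu$ ordered pairs of vertices uniformly and independently, and make an edge of each pair whose ends are in different parts.
Given two disjoint sets of at least $\eta\nu$ vertices, each sample joins them with probability at least $\eta^2/2$.
They therefore remain unjoined with probability at most $e^{-2\nu}$.
There are at most $3^\nu$ pairs of disjoint sets, so some outcome joins all the relevant pairs.
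Finally, join each isolated vertex to a vertex in another part.
\end{proof}

Let
\[
 d=\bigl\lfloor\min\{\eta k/\gamma,\ \sqrt{m/(\Delta k)}\}\bigr\rfloor
 \qquad\text{and}\qquad \nu=k-\gamma d\ge(1-\eta)k .
\]
As $\lambda\le k$, we may choose $\lambda_0$ so that $d\ge\lambda^{1-\eta}$, $\eta\nu>2$ and Lemma~\ref{lem:graph} applies.
Let $H$ be the graph it provides, with edge set $E$, and let $i(v)\in[\gamma]$ be the part containing vertex $v$.

We encode the values of variables by means of pinned steps, as Gutin and Wahlstr\"om did~\cite{GW}.
The set of users is $[\gamma]\times[d]$.
For each user $u$ there is a step $z_u$, for which only $u$ is authorised.
For each vertex $v$ there is a step $x_v$, for which the users in $\{i(v)\}\times[d]$ are authorised.
We set $\omega(B,u)=0$ if $u$ is authorised for every step of $B$, and $\omega(B,u)=\infty$ otherwise.
Authorised plans correspond to the functions $\sigma:V(H)\to[d]$, with $x_v$ assigned to $(i(v),\sigma(v))$.

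Fix an orientation of each edge.
For each edge $vv'$ and all $a,b\in[d]$, introduce an at-least-$3$ constraint with scope
\[
 \{x_v,\ x_{v'},\ z_{(i(v),a)},\ z_{(i(v'),b)}\},
\]
whose violation costs $y(vv',a,b)$.
There are $k$ steps and at most $\Delta\nu d^2\le m$ constraints.
Since $i(v)\ne i(v')$, an authorised plan violates this constraint exactly when $\sigma(v)=a$ and $\sigma(v')=b$.
The optimal weight is therefore
\begin{equation}\label{eq:opt}
 \Phi(y)=\min_{\sigma}\sum_{vv'\in E}y\bigl(vv',\sigma(v),\sigma(v')\bigr).
\end{equation}

\subsection{Proof of the Lower Bound}

The argument is an exchange of subtrees in the manner of Jerrum and Snir~\cite{JS}.
Komarath, Pandey and Rahul~\cite{KPR} used such exchanges to bound monotone circuits for polynomials like~\eqref{eq:opt} in terms of treewidth.
We give a direct proof of the case we need.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
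Substituting the weights above into a circuit for the skeleton gives a tropical circuit that computes $\Phi(y)$ for all non-negative integer vectors $y$.

Associate a set of non-negative integer vectors, indexed by the triples $(e,a,b)$, with each node of the circuit.
A variable has the corresponding unit vector, the constant $0$ has the zero vector, and $\infty$ has no vector.
A $\min$ gate has the union of the sets of its inputs, and a $+$ gate has their sumset.
Each node then computes the minimum of $\langle\mu,y\rangle$ over its vectors $\mu$.
Let $M$ be the set at the output, and write $|\mu|$ for the sum of the entries of $\mu$.
Let $\mu_\sigma$ be the indicator vector of the triples $(vv',\sigma(v),\sigma(v'))$ with $vv'\in E$.
We need two facts.

\emph{(a) Every $\mu\in M$ has $|\mu|\ge|E|$, with equality only if $\mu=\mu_\tau$ for some $\tau$.}
Set $y$ to $0$ on the support of $\mu$ and to $1$ elsewhere.
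The circuit outputs $0$, so the support of $\mu$ contains that of some $\mu_\tau$.

\emph{(b) Every $\mu_\sigma$ belongs to $M$.}
Set $y$ to $1$ on the support of $\mu_\sigma$ and to $|E|+1$ elsewhere.
Since $\Phi(y)\le|E|$, some $\mu\in M$ has $|\mu|\le|E|$ and support within that of $\mu_\sigma$.
By~(a), $\mu=\mu_\sigma$.

For each $\sigma$, fix a derivation tree of $\mu_\sigma$, obtained by following one input of each $\min$ gate and both inputs of each $+$ gate, starting from the output.
Each node of this tree carries a vector that is at most $\mu_\sigma$ in every coordinate, and so corresponds to a subset of $E$.
Say that a vertex is \emph{interior} to a set of edges if the set contains every edge at that vertex.
The root has $\nu$ interior vertices, and a leaf has at most $2<\eta\nu$.
So some node has at least $\eta\nu$ interior vertices, while each of its children has fewer.
This node must be a $+$ gate.
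We \emph{assign} $\sigma$ to that gate.

Write $\mu_\sigma=\mu_1+\mu_2+\mu_3$, where $\mu_1$ and $\mu_2$ are the vectors at the first and second child.
Let $E=E_1\cup E_2\cup E_3$ be the corresponding partition of the edges.
Each of $E_1$ and $E_2$ has fewer than $\eta\nu$ interior vertices.
So does $E_3$, by Lemma~\ref{lem:graph}: its interior is disjoint from that of $E_1\cup E_2$, and no edge joins the two.
Thus more than $(1-3\eta)\nu$ vertices are incident with edges from at least two of $E_1,E_2,E_3$.
Call these vertices \emph{shared}.

Suppose that $\sigma'$ is assigned to the same gate, with decomposition $\mu_{\sigma'}=\mu'_1+\mu'_2+\mu'_3$.
Exchanging subtrees shows that, for each $i\in\{1,2,3\}$, both $\mu_\sigma-\mu_i+\mu'_i$ and $\mu_{\sigma'}-\mu'_i+\mu_i$ belong to $M$.
(For $i=3$, exchange the whole subtrees rooted at the gate.)
The entries of these two vectors sum to $2|E|$.
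By~(a), the first is therefore $\mu_\tau$ for some $\tau$, and so $\mu'_i$ corresponds to the same set of edges $E_i$ as $\mu_i$.

Now let $v$ be shared, and choose $i$ so that $v$ is incident with one edge in $E_i$ and another outside $E_i$.
For the corresponding $\tau$, the first edge gives $\tau(v)=\sigma'(v)$ and the second gives $\tau(v)=\sigma(v)$.
Hence $\sigma'$ agrees with $\sigma$ on every shared vertex.

It follows that at most $d^{3\eta\nu}$ of the $d^\nu$ functions are assigned to any one gate.
The number of gates is at least
\[
 d^{(1-3\eta)\nu}\ge\lambda^{(1-\eta)^2(1-3\eta)k}\ge\lambda^{(1-\varepsilon)k}.\qedhere
\]
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Crampton, Gutin and Karapetyan~\cite{CGK}, whose model we use, and its extension with Watrigant to two objectives~\cite{CGKW}.
Their algorithms search the space of patterns, as does the WSP solver of Karapetyan \emph{et al.}~\cite{KPGG}.
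Such solvers perform well in practice, but pruning has not been shown to lower the leading term of their worst-case exponent.

Several of our ingredients have precedents.
Crampton and Gutin~\cite{CG13} reduce WSP to many instances with simple constraints by branching on each constraint and merging steps.
For bounded scopes, branching of this kind followed by dynamic programming takes time $O^*(2^{O(m+k)})$.
The case $m=O(k)$ of our bound, which includes the benchmarks of~\cite{CGK}, is thus already within reach of known methods; our contribution is the dependence on $m$ beyond that range.
Jonsson and Lagerkvist~\cite{JL} study exact algorithms for equality constraints, which are user-independent constraints without weights or authorisations.
Lemma~\ref{lem:dp} combines the standard recurrence over subsets with divide and conquer in the style of Gurevich and Shelah~\cite{GS}.

Colouring an unknown solution at random goes back to Alon, Yuster and Zwick~\cite{AYZ}.
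Alon, Lokshtanov and Saurabh~\cite{ALS} showed how a small number of colours can be combined with dynamic programming.
Our analysis differs in that it tolerates one collision in every constraint and pays only for second collisions, which is the source of the square root.

Gutin and Wahlstr\"om's reduction~\cite{GW} produces polynomially many constraints, with the degree of the polynomial growing with the clause width.
It therefore says nothing about the densities considered here.
Traxler~\cite{Traxler} related the complexity of binary constraint satisfaction over a domain of size $d$ to instances with $O(d^2)$ constraints per variable, which is the density of our hard instances.
Unconditional bounds for tropical circuits are surveyed by Jukna~\cite{Jukna}, and Kluk and Nederlof~\cite{KN} obtain such bounds for connectivity problems.

Theorem~\ref{thm:lower} does not apply to algebraic algorithms.
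These include Williams's algorithm for binary constraints~\cite{Williams} and the recent algorithms for hypercliques~\cite{ALPPW,Fischer}, which improve on exhaustive search for Boolean constraints of any fixed arity, by an amount that depends on the arity.
They also include Gaspers's algorithm for ring-valued constraints~\cite{Gaspers}, whose exponent is slightly sublinear in the total size of the scopes.
Our algorithms use none of these results.

\section{Concluding Remarks}\label{sec:conclusion}

For user-independent constraints of bounded width, the term $k\log k$ in the exponent for \vwsp can be replaced by $\frac k2\log(1+m/k)+O(k)$, where $m$ counts only the non-additive constraints.
For bounded scopes, the smaller of these two expressions is asymptotically the true exponent of pure dynamic programming as the density grows.
The results are asymptotic: we have not implemented the algorithms, and the factors hidden in $2^{O(k)}$ are large.

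Three questions seem worth pursuing.
The first is whether colouring can be combined with algebraic methods to bring the constant $\frac12$ down at every density.
The second is the correct dependence on the width, as we have made no attempt to optimise the factor $t^{3k}$.
The third is practical.
Lemma~\ref{lem:settled} allows a search to stop well before the pattern is fully determined, and it would be interesting to know whether this speeds up existing branch-and-bound solvers.

\end{document}
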